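\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,a4wide}
\newtheorem{theom}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{prp}{Proposition}
\newtheorem{rmq}{Remark}
\newcommand{\wmin}{\omega_{*}}
\newcommand{\wmax}{\omega^{*}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\CC}{{\mathbb C}}
\newcommand{\SSS}{{\mathbb S}}
\newcommand{\EE}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\ps}[2]{\langle #1,#2\rangle}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}

\begin{document}

\title{Timing of the impulses in the stabilization\\ of an ensemble of half-spin systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ensemble of half spins whose Larmor frequencies fill an interval $(\wmin,\wmax)$ is
considered. Beauchard, Pereira da Silva and Rouchon stabilized it locally with a Lyapunov
feedback and $\pi$-impulses at the times $kT$. We ask how punctual these impulses must be.
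The feedback uses the true impulse times, with a gain normalized by the accumulated
dephasing; without errors it is the original one. For errors bounded by a nonincreasing
sequence $a_k\le T/4$, we find the sharp threshold
\[
a_1+\dots+a_k\ \sim\ \frac{1}{2(\wmax-\wmin)}\,\frac{\log k}{\log\log k}.
\]
Below it by a fixed factor, local weak $H^1$ stabilization always persists. Above it by a
fixed factor, alternating errors prevent convergence on open sets arbitrarily close to the
target. In contrast, nondegenerate independent and identically distributed errors bounded
by $T/4$ give local weak convergence almost surely. They also give a polynomial bound on
the mean square error, which is false for an exact clock.
\end{abstract}

\section{Introduction}

\subsection{Impulse trains in ensemble stabilization}

A continuum of Bloch equations driven by one control is a basic example of a bilinear
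system with continuous spectrum. Its controllability is studied in~\cite{LK,BCR}.
In~\cite{BPR1}, Beauchard, Pereira da Silva and Rouchon stabilize it around a pole, locally
and for the weak $H^1$ topology. Their control adds a Lyapunov feedback to a periodic train
of $\pi$-impulses, which refocuses the spins.

In~\cite{BPR2}, the same train is used for target profiles contained in an open hemisphere.
In~\cite{MPR}, smooth bounded adiabatic pulses take the place of the impulses. Finite and
countable ensembles are treated without impulses in~\cite{CG}. Obstructions to the
exponential stabilization of linear ensembles are given in~\cite{SW}.

The convergence proofs of~\cite{BPR1,BPR2} rest on the LaSalle principle for a periodic
system, so they use an exact clock. The decrease of the Lyapunov function, however, holds
for any impulse times. It is thus natural to ask which impulse times give convergence. We
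know of no previous study of this question. We show that systematic errors of size $1/k$ on
the $k$-th impulse are already too large, whereas random errors of fixed size improve the
worst-case decay. Benefits of randomization are known in open-loop dynamical
decoupling~\cite{VS}, where the aim is to suppress an evolution rather than to reach a
target.

\subsection{The studied model}

Let $-\infty<\wmin<\wmax<+\infty$. The magnetization
$\mathcal M=(\mathcal X,\mathcal Y,\mathcal Z)\in\SSS^2$ solves
\begin{equation}\label{bloch}
\partial_t\mathcal M(t,\omega)=(\tilde u(t)e_1+\tilde v(t)e_2+\omega e_3)\times\mathcal M(t,\omega),
\qquad \omega\in(\wmin,\wmax).
\end{equation}
A period $T>0$ is fixed, and the impulses occur at the times
\[
t_k=kT+\epsilon_k,\qquad |\epsilon_k|\le T/4,\qquad k\ge1 .
\]
We put $t_0=\epsilon_0=0$, $\varsigma=(-1)^k$ on $[t_k,t_{k+1})$, and
$\sigma(t)=\int_0^t\varsigma$. The controls are
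$\tilde u=u+\pi\sum_{k\ge1}\delta(t-t_k)$ and $\tilde v=\varsigma v$. Each Dirac mass acts
as a half-turn around $e_1$. As in~\cite{BPR1}, the variables
$Z=(\mathcal X+i\varsigma\mathcal Y)e^{-i\omega\sigma}$ and $z=\varsigma\mathcal Z$ are
continuous in time and, with $\Omega=v-iu$, they solve
\begin{equation}\label{sys}
\dot Z=\Omega\,z\,e^{-i\omega\sigma},\qquad
\dot z=-\Re\big[\Omega\,\overline Z\,e^{-i\omega\sigma}\big].
\end{equation}
The state is $M=(Z,z)\in H^1((\wmin,\wmax),\SSS^2)$ and the target is $-e_3$. Note that
$|M+e_3|=|\mathcal M+\varsigma e_3|$.

\subsection{Outline}

We address the following question.

\medskip
\textbf{Timing Problem.} How large may the errors $\epsilon_k$ be if the Lyapunov feedback
is to drive every initial condition close to $-e_3$ in $H^1$ to $-e_3$, uniformly in
$\omega$?
\medskip

Section~\ref{sec:lyap} defines the feedback for an irregular train. The controller knows
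the past impulse times and normalizes its gain accordingly. Section~\ref{sec:main} contains
the results for this feedback. Theorem~\ref{thm:det} gives the sharp threshold for
deterministic errors, Proposition~\ref{prp:zone} locates the frequencies that escape the
feedback above the threshold, and Theorem~\ref{thm:rand} treats random errors.
Section~\ref{sec:concl} lists open questions. The main technical estimate is proved in
Appendix~\ref{app:key}, and Theorem~\ref{thm:rand} in Appendix~\ref{app:rand}.

\section{Lyapunov $H^1$ approach with an irregular train}\label{sec:lyap}

\subsection{The feedback law}

We call $J_m=[t_{2m},t_{2m+2})$ the $m$-th cycle. The dephasing at its beginning is
\begin{equation}\label{dm}
d_m:=\sigma(t_{2m})=2\sum_{k=1}^{2m}(-1)^{k+1}\epsilon_k+\epsilon_{2m},
\end{equation}
and $|\sigma-d_m|\le2T$ on $J_m$. Given $G,K_p>0$, we use on $J_m$ the feedback
\begin{equation}\label{fb}
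\Omega=K_m\int_{\wmin}^{\wmax}\big\{i\sigma(Zz'-Z'z)+GZ\big\}e^{i\omega\sigma}d\omega,
\qquad K_m=\frac{K_pG}{G+d_m^2},
\end{equation}
where $'=\partial_\omega$. For an exact clock, $d_m=0$ and this is the law of~\cite{BPR1}.
The squared $H^1$ norm of $e^{-i\omega\sigma}$ grows like $\sigma^2$. The gain $K_m$
compensates for this growth, so that the linearized closed loop has the same strength, up
to constants, in all cycles.

We equip $H=H^1((\wmin,\wmax),\CC)$ with
$\ps fg=\int (f'\overline{g'}+Gf\overline g)\,d\omega$. The associated norm, also used for
vector functions, is $\|\cdot\|$. Let $h_s(\omega)=e^{-is\omega}$, and define $P=P(M)\in H$ by
\begin{equation}\label{defP}
\ps P\phi=\int_{\wmin}^{\wmax}\big\{(Zz'-Z'z)\overline{\phi'}+GZ\overline\phi\big\}d\omega,
\qquad\forall\phi\in H .
\end{equation}
Then $\Omega=K_m\ps P{h_\sigma}$. The Lyapunov function of~\cite{BPR1} is
$\mathcal L=\frac12\|M+e_3\|^2$. With $w=\Omega h_\sigma$, differentiation gives
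\begin{equation}\label{dL}
\dot{\mathcal L}=-\Re\ps Pw=-K_m|\ps P{h_\sigma}|^2\quad\text{on }J_m .
\end{equation}
The closed-loop vector field is polynomial on $H^1$ and piecewise continuous in $t$. By the
Cauchy--Lipschitz theorem and~\eqref{dL}, solutions are unique and global for $t\ge0$. The
flow between two given times is a homeomorphism between neighborhoods of $-e_3$, and it
fixes $-e_3$.

\subsection{First estimates}

The center of the frequency interval may be absorbed in the phase of $\Omega$. Dividing
frequencies and multiplying times by $\ell=(\wmax-\wmin)/2$ then preserves the form
of~\eqref{sys},~\eqref{fb}, with $(G,K_p)$ replaced by $(G\ell^2,K_p/\ell^2)$. Thus,
\emph{except in the statements of the theorems, we assume $(\wmin,\wmax)=(-1,1)$.}

We consider solutions on time intervals where $\|M+e_3\|\le\delta\le\delta_0$, with
$\delta_0$ small and depending only on $T,G,K_p$. By~\eqref{dL}, this bound propagates
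forward in time. Since $H$ is a Banach algebra and $z=-\sqrt{1-|Z|^2}$, the map
$Z\mapsto P$ is smooth near $0$, and $P=Z+O(\|Z\|^2)$. So $P$ is a local coordinate, in which
\begin{equation}\label{eqP}
\dot P=-A(P)w,\qquad w=K_m\ps P{h_\sigma}h_\sigma .
\end{equation}
Here $A(P)$ is a bounded $\RR$-linear operator on $H$, it is Lipschitz in $P$, and $A(0)=I$.

The values of $M,Z,z,P$ at time $t_{2m}$ are denoted $M_m,Z_m,z_m,P_m$. We set
\[
\gamma_m^2=\mathcal L(t_{2m})-\mathcal L(t_{2m+2}),\qquad W_m=\int_{J_m}w\,dt .
\]
Then $\sum\gamma_m^2\le\delta^2$. Since $K_m\|h_\sigma\|^2\le C$ on $J_m$, we have, for $t\in J_m$,
\begin{equation}\label{basic}
(1+|d_m|)\int_{J_m}|\Omega|+\int_{J_m}\|w\|+\|M(t)-M_m\|+\|P(t)-P_m\|\le C\gamma_m .
\end{equation}
In particular, if $M_m\to-e_3$ in $L^2$, then $M(t)\to-e_3$ weakly in $H^1$, hence uniformly.

\begin{lm}\label{lm:obs}
If $\|M+e_3\|\le\delta_0$, then
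$\displaystyle\|M+e_3\|_{L^2}^2\le C\int_\RR\frac{|\ps P{h_s}|^2}{(1+s^2)^2}\,ds$.
The integrand is at most $C\|M+e_3\|^2/(1+s^2)$.
\end{lm}

\noindent\textbf{Proof:} Let $\phi$ solve $G\phi-\phi''=Z$, $\phi'(\pm1)=0$. Then
$\ps Z\phi=\|Z\|_{L^2}^2$ and $\|\phi\|_{H^2}\le C\|Z\|_{L^2}$. Since $0\le1+z\le|Z|$,
\[
|\ps{P-Z}\phi|\le\|\phi'\|_{L^\infty}\int|Z|(|z'|+|Z'|)\le C\delta_0\|Z\|_{L^2}^2 .
\]
Thus $\|Z\|_{L^2}^2\le2|\ps P\phi|$. Extending $\phi$ to $H^2(\RR)$, we write
$\phi=\int c(s)h_s\,ds$ with $\int(1+s^2)^2|c|^2\le C\|Z\|_{L^2}^2$. The Cauchy--Schwarz
inequality and $|M+e_3|\le2|Z|$ give the first claim. The second follows from
$\|h_s\|^2=2(G+s^2)$. \hfill$\Box$

\subsection{Heuristics of the threshold}

Around the $m$-th cycle, one expects $\gamma_m\lesssim m^{-1/2}$. Then $\ps P{h_s}$ is of
roughly this size for $s\in[d_m,d_m+T]$. By a Taylor expansion in $s$, $P$ is nearly
orthogonal to $h_{d_m}Q$ for the polynomials $Q$ of degree at most $n$, where
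$n!\approx\sqrt m$. This means
\[
n\approx\nu_m:=\frac{\log m}{2\log\log m}.
\]
Near a point $\omega$, such a polynomial oscillates with frequency at most
$n/\sqrt{1-\omega^2}$. It can therefore cancel the factor $h_{d_m}$ only where
$|d_m|\sqrt{1-\omega^2}<\nu_m$. The feedback should act on the whole profile exactly when
$|d_m|<\nu_m$. The next section proves this for the nonlinear system.

\section{Main Results}\label{sec:main}

\subsection{Local stabilization under timing errors}

Let $(a_k)_{k\ge1}$ be a nonincreasing sequence in $[0,T/4]$. Let $\underline\Lambda$ and
$\overline\Lambda$ be the lower and upper limits, in $[0,+\infty]$, of
\[
\Lambda_k=(\wmax-\wmin)\,\frac{\log\log k}{\log k}\,\sum_{j=1}^ka_j .
\]

\begin{theom}\label{thm:det}
Consider the closed loop~\eqref{sys},~\eqref{fb}. There exists $\delta_0>0$, depending only
on $\wmin,\wmax,T,G,K_p$, such that the following holds.
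\begin{itemize}
\item[(i)] If $\overline\Lambda<1/2$ and $|\epsilon_k|\le a_k$ for all $k$, then every
solution with $\|M(0)+e_3\|\le\delta_0$ converges to $-e_3$ weakly in $H^1$, and uniformly
in $\omega$.
\item[(ii)] If $\underline\Lambda>1/2$ and $\epsilon_k=(-1)^{k+1}a_k$ for all $k$, then every
neighborhood of $-e_3$ in $H^1((\wmin,\wmax),\SSS^2)$ contains a nonempty open set of
initial conditions whose solutions do not converge to $-e_3$, even as distributions.
\end{itemize}
\end{theom}

For example, the tolerance $a_k=c/(k\log\log k)$ (for large $k$) is admissible if
$2c(\wmax-\wmin)<1$ and is not admissible if $2c(\wmax-\wmin)>1$. The tolerance $c/k$ is not
admissible for any $c>0$. The critical constant does not involve $T$, $G$ or $K_p$.

The sequence $\Lambda_k$ is unchanged by our rescaling, after which
$\sum_{j\le k}a_j=\Lambda_k\nu_k$. The next estimate, proved in Appendix~\ref{app:key},
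replaces the LaSalle principle. It says that the dissipation cannot concentrate on a few
cycles, and it bounds the length of the trajectory sampled once per cycle.

\begin{prp}\label{prp:key}
There exist $\theta,\delta_0,C>0$, depending only on $T,G,K_p$, with the following property.
Let $L\ge1$ and $N\ge3L$ be integers. Assume that $\|M_{N-3L}+e_3\|\le\delta\le\delta_0$ and
that $|\epsilon_k|\le\theta/L$ for $k\ge2(N-3L)$. Then
\[
\gamma_N\le C\delta\sqrt{\frac{\log(2L)}{L}},\qquad\sum_{|m-N|\le L}\|W_m\|\le C\delta .
\]
\end{prp}

We also need an extrapolation lemma. For related results on the extrapolation of entire
functions, see~\cite{BDM}.

\begin{lm}\label{lm:extra}
Let $\phi\in C^\infty([-1,1])$, $\beta\in(0,1)$ and $\kappa>0$. There exists $C$ such that the
following holds for every large integer $n$. If $|d|\le\kappa n$ and
$|d|\sqrt{1-\omega^2}\le\beta n$ on the support of $\phi$, then
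\[
|\ps P\phi|\le(Cn)^n\Big(\int_0^{T/2}|\ps P{h_{d+s}}|^2ds\Big)^{1/2}+\frac Cn\|P\|,
\qquad\forall P\in H .
\]
\end{lm}

\noindent\textbf{Proof:} Let $\tau=T/(2n+2)$, and let $\psi$ be the convolution of $n+1$
copies of $\tau^{-1}1_{[0,\tau]}$. It is supported in $[0,T/2]$, and
$\|\psi^{(j)}\|_{L^2(\RR)}\le(2/\tau)^j\tau^{-1/2}$ for $j\le n$. As $n\to\infty$,
\[
\hat\psi(\omega):=\int\psi(s)e^{-is\omega}ds
=e^{-i\omega T/4}\Big(\frac{\sin(\omega\tau/2)}{\omega\tau/2}\Big)^{n+1}\to e^{-i\omega T/4}
\]
locally uniformly in $\CC$. So $\hat\psi$ and $1/\hat\psi$ are bounded in $C^5([-1,1])$ for
large $n$.

Expand $\Phi=\phi h_{-d}/\hat\psi$ in Chebyshev polynomials, $\Phi=\sum c_j\mathsf T_j$. The
coefficients are bounded and, for $j\ge1$,
\[
c_j=\frac1\pi\int_0^{2\pi}(\phi/\hat\psi)(\cos\vartheta)\,
e^{i(j\vartheta+d\cos\vartheta)}d\vartheta .
\]
Let $j>n$. On the support of the integrand, the derivative of the phase is at least
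$(1-\beta)j$, and its higher derivatives are bounded by $\kappa j$. Five integrations by
parts give $|c_j|\le Cj^{-5}$. Since $|\mathsf T_j'|\le j^2$, the polynomial
$Q=\sum_{j\le n}c_j\mathsf T_j$ satisfies $\|\Phi-Q\|_{C^1}\le Cn^{-2}$.

The monomial coefficients of $Q$ are $O(3^n)$. Hence $g=Q(-i\partial_s)\psi$ satisfies
$\|g\|_{L^2}\le(Cn)^n$ and $\hat g=Q\hat\psi$. Finally,
\[
\phi-\int_0^{T/2}g(s)h_{d+s}\,ds=h_d\,\hat\psi\,(\Phi-Q)
\]
has norm at most $C/n$ in $H$. Taking the scalar product with $P$ ends the proof. \hfill$\Box$

\begin{prp}\label{prp:abs}
Assume that $|\epsilon_k|\le a_k$, $\overline\Lambda<\infty$ and $\|M(0)+e_3\|\le\delta_0$.
If $\phi\in C^\infty([-1,1])$ and $2\overline\Lambda\sqrt{1-\omega^2}<1$ on the support of
$\phi$, then $\ps{P_m}\phi\to0$.
\end{prp}

\noindent\textbf{Proof:} By monotonicity, $ka_k\le\Lambda_k\nu_k=O(\log k)$. For large $m$,
Proposition~\ref{prp:key} thus applies with $N=m$ and $L=\lfloor m/\log^2m\rfloor$. It gives
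$\gamma_m\le Cm^{-1/2}\log^2m$.

By~\eqref{dm}, $\limsup|d_m|/\nu_m\le2\overline\Lambda$. We have
$\sigma(t_{2m}+s)=d_m+s$ for $0\le s\le T/2$, so~\eqref{dL} and~\eqref{basic} give
\[
\Big(\int_0^{T/2}|\ps{P_m}{h_{d_m+s}}|^2ds\Big)^{1/2}\le C(1+|d_m|)\gamma_m\le Cm^{-1/2}\log^3m .
\]
Choose $\alpha\in(0,1)$ larger than the maximum of $2\overline\Lambda\sqrt{1-\omega^2}$ on the
support of $\phi$, and let $n=\lfloor\alpha\nu_m\rfloor$. For large $m$,
Lemma~\ref{lm:extra} applies with $d=d_m$ and fixed $\beta,\kappa$. Moreover,
$(Cn)^n\le(\log m)^{\alpha\nu_m}=m^{\alpha/2}$. Therefore
$|\ps{P_m}\phi|\le Cm^{(\alpha-1)/2}\log^3m+C/n\to0$. \hfill$\Box$

\step{Proof of Theorem~\ref{thm:det}(i):} Since $2\overline\Lambda<1$,
Proposition~\ref{prp:abs} applies to $\phi=h_s$ for every $s\in\RR$. Lemma~\ref{lm:obs} and
dominated convergence give $M_m\to-e_3$ in $L^2$, which suffices. \hfill$\Box$

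\subsection{Obstruction to local stabilization}

\begin{lm}\label{lm:osc}
Let $b,\rho\in(0,1)$ and $n+\frac12\le\rho d\sqrt{1-b^2}$. For every polynomial $Q$ of degree
at most $n$ and every $g\in H$ supported in $[-b,b]$,
\[
\Big|\int g\,h_dQ\,d\omega\Big|\le\frac{\|g\|\,\|h_dQ\|}{(1-\rho)^2d^2}.
\]
\end{lm}

\noindent\textbf{Proof:} The $j$-th derivatives of the normalized Legendre polynomials are
orthogonal for the weight $(1-\omega^2)^j$. In degree $k\ge j$, their squared norm is
$(k+j)!/(k-j)!\le(k+\frac12)^{2j}$. So every polynomial $p$ of degree at most $n$ satisfies
\[
\|p^{(j)}\|_{L^2(-b,b)}\le(\rho d)^j\|p\|_{L^2(-1,1)} .
\]
The operator $D=\partial_\omega-id$ is invertible on these polynomials, with
$(h_dp)'=h_dDp$ and $D^{-2}=-d^{-2}\sum_{j\ge0}(j+1)(id)^{-j}\partial_\omega^j$. Taking $p=DQ$,
we get
\[
\|D^{-1}Q\|_{L^2(-b,b)}\le\frac{\|DQ\|_{L^2}}{(1-\rho)^2d^2}\le\frac{\|h_dQ\|}{(1-\rho)^2d^2}.
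\]
It remains to write $\int gh_dQ=-\int g'h_dD^{-1}Q$. \hfill$\Box$

\begin{prp}\label{prp:frozen}
Assume that $\epsilon_k=(-1)^{k+1}a_k$. Let $\phi\not\equiv0$ be real and smooth, with compact
support in $\{\omega\in(-1,1):2\underline\Lambda\sqrt{1-\omega^2}>1\}$. There exist $c>0$ and
$N$ such that every neighborhood of $-e_3$ contains a nonempty open set of initial
conditions for which
\[
\Big|\int\phi Z_m\,d\omega\Big|\ge c\,\|M_N+e_3\|>0,\qquad\forall m\ge N .
\]
\end{prp}

Such a function $\phi$ exists when $\underline\Lambda>1/2$, so this proposition implies
Theorem~\ref{thm:det}(ii).

\step{Proof:} By~\eqref{dm}, $d_m$ is nondecreasing, $d_m\ge\sum_{k\le2m}a_k$ and
$\liminf d_m/\nu_m\ge2\underline\Lambda$. Let $N$ be large, and consider a solution with
$\delta:=\|M_N+e_3\|\le\delta_0$. The constants below do not depend on $N$ or on the solution.

\step{First step:} We estimate the effect of one cycle. Choose $b<1$ and $\alpha$ such that
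$\phi$ is supported in $[-b,b]$ and $1<\alpha<2\underline\Lambda\sqrt{1-b^2}$. Let
$n=\lceil\alpha\nu_m\rceil$. In
\[
W_m=h_{d_m}\int_{J_m}\Omega(t)e^{-i\omega(\sigma(t)-d_m)}dt,
\]
replace the exponential by its Taylor polynomial of degree $n$. By~\eqref{basic}, we obtain a
polynomial $Q$ of degree at most $n$ with
\[
\|W_m-h_{d_m}Q\|\le\gamma_m\,C^n/n!=\gamma_m\,m^{-\alpha/2+o(1)} .
\]
Also, $Z_{m+1}-Z_m=\int_{J_m}zw\,dt=z_mW_m+O(\gamma_m^2)$ in $H$. For large $m$,
Lemma~\ref{lm:osc} applies to $g=\phi z_m$ and $d=d_m$ with a fixed $\rho<1$. Fixing
$\mu\in(1/2,\alpha/2)$, we get
\begin{equation}\label{onecycle}
\Big|\int\phi(Z_{m+1}-Z_m)\Big|\le C\Big(\frac{\|W_m\|}{d_m^2}+m^{-\mu}\gamma_m+\gamma_m^2\Big),
\qquad m\ge N .
\end{equation}

\step{Second step:} We sum over the cycles. For $j\ge0$, let $\mathcal B_j$ be the set of $m$
such that $2^j\le m-N+1<2^{j+1}$. We claim that
\[
\sum_{m\in\mathcal B_j}\|W_m\|\le C\delta\,(1+2^ja_{2^j}).
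\]
Let $L=\lfloor\min(2^j/6,\theta/a_{2^j})\rfloor$. If $L=0$, the claim follows from
$\|W_m\|\le C\delta$. Otherwise, each $m\in\mathcal B_j$ satisfies $m-3L\ge\max(N,2^{j-1})$,
so Proposition~\ref{prp:key} applies with center $m$. The claim follows by covering
$\mathcal B_j$ with at most $1+2^j/L$ intervals of radius $L$.

Let $s_j=\sum_{k\le2^j}a_k$. For large $j$, we have $s_j\ge j/(C\log j)$ and
$2^ja_{2^j}\le2(s_j-s_{j-1})$. Hence $\sum_j(1+2^ja_{2^j})/s_j^2<\infty$. On $\mathcal B_j$ we
have $d_m\ge\max(s_j,d_N)$, and $d_N\to\infty$. We sum~\eqref{onecycle}, using dominated
convergence for the first term and the Cauchy--Schwarz inequality for the second. This gives
\begin{equation}\label{memory}
\Big|\int\phi(Z_m-Z_N)\Big|\le(\varpi_N+C\delta)\,\delta,\qquad\forall m\ge N,
\end{equation}
where $\varpi_N$ does not depend on the solution and tends to $0$ as $N\to\infty$.

\step{Third step:} Let $4c=\int\phi^2/\|\phi\|$. Fix $N$ and $\delta_1\le\delta_0$ such that
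$\varpi_N+C\delta_1\le c$. The set
\[
\mathcal O=\Big\{M:\ \|M+e_3\|<\delta_1,\ \Big|\int\phi Z\Big|>2c\|M+e_3\|\Big\}
\]
is open. It contains the profile $(\lambda\phi,-\sqrt{1-\lambda^2\phi^2})$ for every small
$\lambda>0$. By~\eqref{memory}, the required inequality holds whenever $M_N\in\mathcal O$. We
pull $\mathcal O$ back by the flow from time $t_{2N}$ to time $0$. \hfill$\Box$

\medskip
The LaSalle invariant profiles of~\cite{BPR1} solve
\begin{equation}\label{inv}
(Zz'-Z'z)'=GZ .
\end{equation}
Above the threshold, the feedback imposes this equation only near the two ends of the
frequency interval.

\begin{prp}\label{prp:zone}
Assume that $\epsilon_k=(-1)^{k+1}a_k$ and $\Lambda_k\to\Lambda\in(1/2,+\infty)$. Let
$b_\Lambda=\sqrt{1-(2\Lambda)^{-2}}$. If $\|M(0)+e_3\|\le\delta_0$, every weak $H^1$ limit
point of $M(t)$ solves~\eqref{inv} for $b_\Lambda<|\omega|<1$. For every nonempty open
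interval $J\subset(-b_\Lambda,b_\Lambda)$, there are initial conditions arbitrarily close to
$-e_3$ for which no such limit point solves~\eqref{inv} on $J$.
\end{prp}

\noindent\textbf{Proof:} By~\eqref{basic}, $M(t)$ and $M_m$ have the same weak limit points.
The right hand side of~\eqref{defP} is sequentially weakly continuous in $M$, and its
vanishing is the weak form of~\eqref{inv}. So the first claim follows from
Proposition~\ref{prp:abs}.

For the second, take a real nonzero $\psi\in C_c^\infty(J)$ and apply
Proposition~\ref{prp:frozen} to $\phi=G\psi-\psi''$. With $\delta=\|M_N+e_3\|$ small, we get
$|\ps{P_m}\psi|\ge|\ps{Z_m}\psi|-C\delta^2\ge c\delta/2$ for all $m\ge N$. \hfill$\Box$

\begin{rmq}
A constant gain does not cure a constant bias $\epsilon_k=(-1)^{k+1}a$, $a>0$. Indeed, with
$K_m\equiv K_p$, one integration by parts gives
$|\int\phi(Z_{m+1}-Z_m)|\le C\gamma_m/(1+|d_m|)$. So~\eqref{memory} and the third step remain
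valid whenever $\sum(1+d_m^2)^{-1}<\infty$.
\end{rmq}

\subsection{Random timing errors}

For independent errors, $d_m$ is typically of order $\sqrt m$, far above the threshold of
Theorem~\ref{thm:det}. However, the dephasing is now recurrent, and it explores the whole
real line.

\begin{theom}\label{thm:rand}
Consider the closed loop~\eqref{sys},~\eqref{fb}. Let the $\epsilon_k$, $k\ge1$, be
independent and identically distributed in $[-T/4,T/4]$, with positive variance. There exist
$\delta_0,C>0$ such that, for every deterministic initial condition with
$\|M(0)+e_3\|\le\delta_0$, almost surely $M(t)\to-e_3$ weakly in $H^1$ and uniformly in
$\omega$. Moreover,
\[
\EE\,\|M(t)+e_3\|_{L^2}^2\le\frac{C}{(1+t)^{1/12}}\,\|M(0)+e_3\|^2,\qquad\forall t\ge0 .
\]
\end{theom}

The proof is in Appendix~\ref{app:rand}. We do not claim that the exponent is optimal.

\begin{rmq}
No such polynomial bound holds for the exact clock. Suppose that
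$\|M(t)+e_3\|_{L^2}\le\rho(t)\|M(0)+e_3\|$ for all small data. This bound passes to the
linearized equation $\dot Z=-K_p\ps Z{h_\sigma}h_\sigma$, for which
$\frac d{dt}\|Z-Z(0)\|^2\le\frac{K_p}2|\ps{Z(0)}{h_\sigma}|^2$. Let $Z(0)$ be a polynomial of
degree $n$ and norm $1$, orthogonal in $H$ to those of lower degree. Since
$\sigma\in[0,T]$, Taylor's formula gives $|\ps{Z(0)}{h_\sigma}|\le C^n/n!$. Markov's
polynomial inequality in $L^2$ gives $\|Z(0)\|_{L^2}\ge cn^{-2}$. Taking
$n=\lceil\log t\rceil$, we get $\rho(t)\ge c'/\log^2t$ for large $t$.
\end{rmq}

\section{Conclusion}\label{sec:concl}

For the feedback~\eqref{fb}, the Lyapunov function is nonincreasing whatever the impulse
times, but convergence depends on them in a precise way. For monotone tolerances, we have
found the critical size of the accumulated error, with its constant. Independent errors of
fixed size preserve local convergence and give a polynomial rate in mean square.

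Several questions are left open. What happens when $\Lambda_k\to1/2$? Is the threshold the
same for a constant gain, or for a controller that does not know the true impulse times?
What is the best exponent in Theorem~\ref{thm:rand}?

\appendix

\section{Proof of Proposition~\ref{prp:key}}\label{app:key}

We compare the closed loop with an implicit scheme for a parabolic equation. Its
coefficients are not symmetric, so we estimate half a derivative in time together with the
energy, an idea that goes back to Kaplan~\cite{Ka}. The constants $C$ do not depend on
$L$, $N$, $\theta\le1$ or $\delta\le\delta_0$. We put $\eta=\delta L^{-1/2}$ and consider the
cycles with $|m-N|\le3L$. The letters $u,v$ no longer denote the controls.

\step{First step:} We compare a cycle with a symmetric linear one. Let $A_m=A(P_m)$,
$f_m(s)=\sqrt{K_m}\,h_{d_m+s}$ and $\lambda(t)=\min(t,2T-t)$. The functions $f_m$ and
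$\partial_sf_m$ are uniformly bounded in $H$ for $|s|\le2T$. Let $Y$ solve, on $[0,2T]$,
\[
\dot Y=-A_m\big(vf_m(\lambda)\big),\qquad v=\ps Y{f_m(\lambda)},\qquad Y(0)=P_m .
\]
For $s\in[0,T]$, put $v_+(s)=v(s)$, $v_-(s)=v(2T-s)$ and $u_m=v_++v_-$. Norms of functions of
$s$ are taken in $L^2(0,T)$. Define $F_m:L^2(0,T)\to H$ by $F_mu=\int_0^Tuf_m\,ds$. Then
$Y(2T)=P_m-A_mF_mu_m$.

The operator $F_m^*A_mF_m$ has the bounded $\RR$-linear kernel
$\zeta\mapsto\ps{A_m(\zeta f_m(s'))}{f_m(s)}$. Let $V_m$ and $\tilde V_m$ be its parts
$s'<s$ and $s'>s$. Integrate the equation on $[s,2T-s]$ and on $[2T-s,2T]$, and take the
scalar product with $f_m(s)$. This gives $v_--v_+=-\tilde V_mu_m$ and
$F_m^*Y(2T)=v_--V_mv_-$. Hence
\begin{equation}\label{ssor}
v_\pm=\tfrac12(I\pm\tilde V_m)u_m,\qquad F_m^*Y(2T)=B_mu_m,\qquad
B_m:=\tfrac12(I-V_m)(I-\tilde V_m).
\end{equation}
This is a continuous form of the symmetric Gauss--Seidel factorization (see~\cite{BE}).

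The length of $J_m$ is $2T+O(1/L)$, and $\sigma(t_{2m}+t)=d_m+\lambda(t)+O(1/L)$.
By~\eqref{eqP} and~\eqref{basic}, $P(t_{2m}+\cdot)$ solves the equation of $Y$ on the common
interval, up to a source of $L^1$ norm $O(\gamma_m^2+\delta/L)$. On the remaining interval,
all integrands are $O(\delta)$. The Gronwall lemma gives
\[
\|P_{m+1}-Y(2T)\|+\|W_m-F_mu_m\|\le C(\gamma_m^2+\delta/L),\qquad
\big|\gamma_m-\|v\|_{L^2(0,2T)}\big|\le C(\gamma_m^2+\eta).
\]
By~\eqref{ssor}, $\|v\|_{L^2(0,2T)}$ and $\|u_m\|$ are comparable. For $\delta_0$ small, we deduce
\begin{equation}\label{gu}
\gamma_m\le C(\|u_m\|+\eta),\qquad\sum_m\|u_m\|^2\le C\delta^2,\qquad
\gamma_m^2+\delta/L\le Cr_m,
\end{equation}
where $r_m=\|u_m\|^2+\delta/L$.

\step{Second step:} We pass to a frame that follows the dephasing. Let $F=F_N$, and let $R_m$
be the multiplication by $\sqrt{K_m/K_N}\,h_{d_m-d_N}$ on $H$. Then $F_m=R_mF$. Since
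$|d_{m+1}-d_m|\le4\theta/L$, we have $\|R_m-I\|\le C\theta$ and $\|R_{m+1}-R_m\|\le C/L$.

Let $B$ be the operator $B_N$ computed with $I$ in place of $A_N$. It has the form
$\frac12(I-V)(I-V)^*$, where $V$ is a Volterra operator with kernel bounded by $C$. Thus $B$ is
self-adjoint and $C^{-1}\le B\le C$. Put $E_m=B_m-B$, $\xi_m=Fu_m$ and $p_m=R_m^*P_{m+1}$.
The first step gives
\begin{align}
&p_m-p_{m-1}=-R_m^*A_mR_m\xi_m+O(r_m),\label{ea}\\
&F^*p_m=Bu_m+E_mu_m+O(r_m),\label{eb}\\
&\|E_m\|\le C(\delta+\theta),\qquad\|E_{m+1}-E_m\|\le C(\|\xi_m\|+\|u_m\|^2+1/L).\label{ec}
\end{align}
To obtain~\eqref{ec}, compare the kernels and use $\|A_{m+1}-A_m\|\le C\|P_{m+1}-P_m\|$.

\step{Third step:} We localize in $m$. Extend all sequences by zero for $|m-N|>3L$. Let
$(\cdot,\cdot)$ be the real part of the scalar product and $|\cdot|_2$ the $\ell^2$ norm. Put
$(\Delta x)_m=x_m-x_{m-1}$ and
\[
[x,y]=\sum_{m\in\mathbb Z}\sum_{j\ge1}j^{-2}(x_{m+j}-x_m,\,y_{m+j}-y_m),\qquad[x]=[x,x]^{1/2}.
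\]
The Fourier symbol of this form is $\pi|\vartheta|-\vartheta^2/2$ on $[-\pi,\pi]$, which is
comparable to $|\vartheta|$. The Plancherel theorem gives
\begin{equation}\label{four}
[x]\le C|x|_2,\qquad\Big|\sum_m((\Delta x)_m,y_m)\Big|\le C[x][y],\qquad
|[x,y]|\le C|\Delta x|_2|y|_2 .
\end{equation}
Splitting the inverse Fourier integral at $|\vartheta|=1/L$ gives
\begin{equation}\label{sup}
\|x_m\|\le C\big(L^{-1/2}|x|_2+\sqrt{\log(2L)}\,[x]\big).
\end{equation}
We also use Hardy's inequality $\sum_{j\ge1}j^{-2}\|x_{m\pm j}-x_m\|^2\le4|\Delta x|_2^2$,
which is valid in any normed space.

Let $\chi_m$ equal $1$ for $|m-N|\le L$, equal $0$ for $|m-N|\ge2L$, and be affine in between.
Then $|\Delta\chi|_2\le CL^{-1/2}$. Define
\[
X=|\chi\xi|_2,\qquad S=[\chi u],\qquad q^2=\sum_m\chi_m^2\|u_m\|^4 .
\]

We bound $q$ through a pointwise inequality in the spirit of~\cite{CV}. Let
$D_m=\sum_{j\ge1}j^{-2}\|u_{m+j}-u_m\|^2$. For every $n\ge1$, summing
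$\|u_m\|^2\le2\|u_{m+j}\|^2+2\|u_{m+j}-u_m\|^2$ over $1\le j\le n$ gives
$n\|u_m\|^2\le2|u|_2^2+2n^2D_m$. If $u_m\ne0$, the choice $n=\lceil4|u|_2^2/\|u_m\|^2\rceil$
yields $\|u_m\|^4\le20|u|_2^2D_m$. Moreover,
\[
\chi_m(u_{m+j}-u_m)=(\chi u)_{m+j}-(\chi u)_m-(\chi_{m+j}-\chi_m)u_{m+j},
\]
so Hardy's inequality gives $\sum\chi_m^2D_m\le C(S+\eta)^2$. Therefore
\begin{equation}\label{qq}
q\le C\delta(S+\eta),\qquad|\chi r|_2\le C(\delta S+\eta).
\end{equation}

Next, $(\chi Eu)_{m+j}-(\chi Eu)_m$ equals
\[
E_{m+j}\big((\chi u)_{m+j}-(\chi u)_m\big)-(\chi_{m+j}-\chi_m)E_{m+j}u_m
+\big((\chi E)_{m+j}-(\chi E)_m\big)u_m .
\]
By~\eqref{ec}, $|\Delta(\chi E)|_2\le C(X+q+L^{-1/2})$. Hardy's inequality then gives
\[
[\chi Eu]\le C(\delta+\theta)S+C\delta(X+q+L^{-1/2}).
\]
Since $\|p_m\|\le C\delta$ and $\|R_m^*A_mR_m-I\|\le C(\delta+\theta)$, it follows
from~\eqref{ea},~\eqref{eb},~\eqref{four} and~\eqref{qq} that
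\begin{equation}\label{red}
\Delta(\chi p)=-\chi\xi+\rho,\qquad F^*(\chi p)=B\chi u+\tilde\rho,\qquad
|\rho|_2+[\tilde\rho]\le C(\delta+\theta)(X+S)+C\eta .
\end{equation}

\step{Fourth step:} We use two energy identities. Since $\xi=Fu$,
\[
\sum_m\big(\Delta(\chi p)_m,(\chi\xi)_m\big)=\sum_m\big(\Delta(F^*\chi p)_m,(\chi u)_m\big),
\qquad[\chi p,\chi\xi]=[F^*\chi p,\chi u].
\]
For finitely supported $x$, we have
$\sum(B(\Delta x)_m,x_m)=\frac12\sum(B(\Delta x)_m,(\Delta x)_m)\ge0$. With~\eqref{four}
and~\eqref{red}, the two identities give respectively
\[
X^2\le|\rho|_2X+C[\tilde\rho]S,\qquad C^{-1}S^2\le[\tilde\rho]S+C(X+|\rho|_2)X .
\]
Hence $X+S\le C(|\rho|_2+[\tilde\rho])$. For $\theta$ and $\delta_0$ small, \eqref{red} now
implies $X+S\le C\eta$.

The bound on $\gamma_N$ follows from~\eqref{gu} and from~\eqref{sup} applied to $\chi u$.
Finally,
\[
\sum_{|m-N|\le L}\|W_m\|\le C\sqrt L\,X+C\sum_{|m-N|\le L}r_m\le C\delta .
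\]
\hfill$\Box$

\section{Proof of Theorem~\ref{thm:rand}}\label{app:rand}

Let $\delta=\|M(0)+e_3\|$, and let $\mathcal F_m$ be generated by
$\epsilon_1,\dots,\epsilon_{2m}$. Then $M_m$ is $\mathcal F_m$-measurable and $\gamma_m$ is
$\mathcal F_{m+1}$-measurable. The sequence $x_m=d_m-\epsilon_{2m}$ is a random walk starting
from $0$. Its steps $2(\epsilon_{2m-1}-\epsilon_{2m})$ are symmetric, nondegenerate and bounded
by $T$. We use two classical bounds, valid for $m\ge1$:
\begin{equation}\label{rw}
\sup_{x\in\RR}\PP(x\le x_m\le x+1)\le\frac C{\sqrt m},\qquad
\PP\Big(\min_{j\le m}x_j\ge-x\Big)\le\frac{C(1+x)}{\sqrt m}\quad(x\ge0).
\end{equation}
The first follows from the Berry--Esseen theorem. The second is the gambler's ruin
estimate~\cite[Section~5.1]{LL}.

Put $y(t)=\|M(t)+e_3\|_{L^2}^2=2\int(1+z)\,d\omega$, $y_m=y(t_{2m})$ and $b_m=(1+x_m^2)^{-1}$.
An integration by parts gives $|\int\overline Zh_\sigma|\le C\delta/(1+|\sigma|)$.
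By~\eqref{sys} and~\eqref{basic},
\begin{equation}\label{dy}
\int_{J_m}|\dot y|\,dt\le C\delta\,\gamma_mb_m .
\end{equation}

\step{First step:} We bound $y_m$ when the walk is near $0$. Let $R\ge2T$ be a large integer.
The constants below do not depend on $R$. Let $\mathcal E_m$ be the event that $x_{m+j}-x_m$,
$0\le j\le R^2$, takes a value above $4R$ and a value below $-4R$. This event is independent
of $\mathcal F_m$. By Donsker's theorem, its probability is at least some $c>0$.

Assume that $\mathcal E_m$ occurs and that $|x_m|\le R$. Then $\sigma$ covers $[-R,R]$, with
$|\dot\sigma|=1$, during the cycles $m\le l<m+R^2$. Let $\Gamma_m^2$ be the sum of $\gamma_l^2$
over these cycles. On them, $\|P(t)-P_m\|\le CR\,\Gamma_m$ by~\eqref{basic}. Changing
variables at the first passage of $\sigma$ at each $s$, and using~\eqref{dL}, we get
\[
\int_{-R}^R\frac{|\ps{P_m}{h_s}|^2}{(1+s^2)^2}\,ds
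\le2\int_{t_{2m}}^{t_{2(m+R^2)}}\frac{|\ps{P}{h_\sigma}|^2}{(1+\sigma^2)^2}\,dt+CR^2\Gamma_m^2
\le CR^2\Gamma_m^2 .
\]
Lemma~\ref{lm:obs} then gives $y_m\le C\delta^2/R+CR^2\Gamma_m^2$. We multiply by
$1_{\mathcal E_m}$ and condition on $\mathcal F_m$. With
$\zeta_m=CR^2\,\EE[\Gamma_m^2|\mathcal F_m]$, we obtain
\begin{equation}\label{near}
y_m\le\frac{C\delta^2}R+\zeta_m\quad\text{on }\{|x_m|\le R\},\qquad
\sum_m\EE\,\zeta_m\le CR^4\delta^2 .
\end{equation}

\step{Second step:} We prove the almost sure convergence. Let $0=\tau_0<\tau_1<\cdots$ be the
indices at which $|x_m|\le R$. They are almost surely finite, because the walk changes sign
infinitely often. The function $U(x)=(1+|x|)^{-1}$ is bounded, and Taylor's formula gives
\[
\EE[U(x_{l+1})|\mathcal F_l]-U(x_l)\ge c(1+|x_l|)^{-3}\ge c'b_l^2\quad\text{when }|x_l|>R .
\]
By optional stopping,
\begin{equation}\label{green}
\EE\Big[\sum_{m\le l<\tau_{j+1}}b_l^2\ \Big|\ \mathcal F_{m+1}\Big]\le C
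\quad\text{on }\{\tau_j\le m<\tau_{j+1}\}.
\end{equation}

We continue with an argument of Garsia--Neveu type. Fix $j$, and let all sums run over
indices in $[\tau_j,\tau_{j+1})$. Put $S_m=\sum_{l\le m}\gamma_lb_l$ and
$X_j=\sum_l\gamma_lb_l$. By~\eqref{green}, $X_j^2\le\delta^2\sum b_l^2$ is integrable. Since
$S_m$ is $\mathcal F_{m+1}$-measurable, \eqref{green} also gives
\[
\EE\sum_lb_l^2S_l^2=\EE\sum_m(S_m^2-S_{m-1}^2)\sum_{l\ge m}b_l^2\le C\,\EE X_j^2 .
\]
Now $X_j^2\le2\sum\gamma_lb_lS_l$, so the Cauchy--Schwarz inequality yields
$\EE X_j^2\le C\,\EE\sum\gamma_l^2$. Summing over $j$, we get $\sum_j\EE X_j^2\le C\delta^2$.

Thus $X_j\to0$ and $\zeta_m\to0$ almost surely. By~\eqref{dy} and~\eqref{near},
$\limsup y_m\le C\delta^2/R$. Since $R$ is arbitrarily large, $y_m\to0$ almost surely, which
gives the stated convergence.

\step{Third step:} We prove the rate. Let $n$ be large, $R=\lfloor n^{1/12}\rfloor$ and
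$L=R^{10}\le n/2$. Let $\tau$ be the last index $m\le n$ with $|x_m|\le R$. By~\eqref{dy},
\[
y_n\le y_\tau+C\delta^2\Big(\sum_{\tau\le m<n}b_m^2\Big)^{1/2}.
\]
If $\tau\le m<n$, then $|x_m|\ge R/2$ and the walk keeps its sign from $m$ to $n$. Hence,
by~\eqref{rw},
\[
\EE\sum_{\tau\le m<n}b_m^2
\le C\sum_{m=1}^{n-1}\frac{\EE\big[|x_m|^{-3}1_{|x_m|\ge R/2}\big]}{\sqrt{n-m}}
\le\frac C{R^2}\sum_{m=1}^{n-1}\frac1{\sqrt{m(n-m)}}\le\frac C{R^2}.
\]
If $\tau=m<n$, the walk stays on one side of $x_m$ until time $n$. So
$\PP(\tau=m|\mathcal F_m)\le C(n-m)^{-1/2}$, and~\eqref{near} gives
\[
\EE[y_\tau1_{\tau\le n-L}]\le C\delta^2/R+CR^4\delta^2L^{-1/2}\le C\delta^2/R .
\]
If $\tau>n-L$, then $|x_{n-L}|\le R+\max_{j\le L}|x_{n-L+j}-x_{n-L}|$. This maximum is
independent of $x_{n-L}$, and its mean is $O(\sqrt L)$ by Doob's inequality. Therefore
\[
\PP(\tau>n-L)\le C(R+\sqrt L)/\sqrt n\le C/R .
\]
Since $y\le C\delta^2$, these bounds give $\EE y_n\le C\delta^2n^{-1/12}$.

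Finally, for large $t$, let $n=\lfloor(t-T)/(2T)\rfloor$, so that $t_{2n}\le t\le t_{2n+4}$.
By~\eqref{dy}, $y(t)\le y_n+C\delta^2b_n$, and $\EE b_n\le Cn^{-1/2}$ by~\eqref{rw}. Bounded
times are covered by $y\le C\delta^2$. \hfill$\Box$

\end{document}
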